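# Exactness of Matrix Sum-of-Squares Relaxations by Repeated Squaring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scherer and Hol proved that a robust semi-definite program with polynomial data has the same optimal value as its matrix sum-of-squares reformulation, provided that the matrix inequality describing the uncertainty satisfies an Archimedean constraint qualification. We give a short and self-contained proof under the same hypothesis. A known penalty reduces the problem to a polynomial matrix $I-A(x)$ with $\|A(x)\|<1$ on a cube. A high power $A^N$ has such small Chebyshev coefficients that $I-A^N$ can be certified term by term, and the identity $2(I-B)=(I-B)^2+(I-B^2)$ leads back to $I-A$. The proof uses no theorem of Pólya type, no separation argument and no scalar Positivstellensatz. It also shows that the multiplier can be chosen of the same dimension as the matrix which describes the uncertainty.

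## 1. Introduction

Many questions in robust control ask for a design that satisfies a linear matrix inequality (LMI) for all values of an uncertain parameter. Following Scherer and Hol [11], we consider the program

$$
\begin{array}{ll}\text{infimize} & c^Ty\\ \text{subject to} & F(x,y)\succ0\ \text{ for all }\ x\in\mathcal G\end{array}\tag{1}
$$

with optimal value $v_{\rm opt}$ and uncertainty set

$$
\mathcal G=\{x\in\mathbb R^m:\ G(x)\preccurlyeq0\}.\tag{2}
$$

The real symmetric matrices $F(x,y)$ and $G(x)$ have dimensions $p$ and $q$. Both are polynomial in $x$, and $F$ is affine in $y\in\mathbb R^n$. The main theorem of [11] states that, under a constraint qualification on $G$, the robust constraint can be replaced by a sum-of-squares (SOS) condition without changing the optimal value. It contains Putinar's representation theorem [10], as well as the extension to $p=1$ with a matrix constraint that was studied by Kojima [7].

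There are two established routes to this result. The constructive one rests on Pólya's theorem. It goes back to Schweighofer [12] in the scalar case, is taken in [11], and has been refined to give degree bounds in [4,5]. The functional-analytic one separates a matrix without a certificate from the cone of certificates, and then studies the separating functional by operator theory [10,6]. For an algebraic approach through maximal modules we refer to [1].

The purpose of this paper is to give a proof which needs none of these tools. The idea is that a certificate for $I-A^2$ yields one for $I-A$, so that $A$ may be squared as often as we like. If $\|A(x)\|<1$ on a cube, the Chebyshev coefficients of $A^N$ decay exponentially in $N$, whereas their number grows only polynomially. For large $N$, the crudest term-by-term certificate for $I-A^N$ therefore succeeds. Apart from elementary linear algebra and compactness, the proof uses three algebraic identities and the formula for Fourier cosine coefficients.

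Section 2 contains the statements and the comparison with earlier work. The representation theorem is proved in Section 3, and exactness is deduced in Section 4. Section 5 records a consequence for the size of LMI relaxations.

## 2. The SOS reformulation and its exactness

### 2.1. Sum-of-squares matrices

A polynomial matrix is SOS if it equals $R(x)^TR(x)$ for some real, possibly rectangular, polynomial matrix $R(x)$. Constant positive semi-definite matrices and squares of symmetric polynomial matrices are SOS. The property is preserved under addition (stack the factors) and under multiplication by the square of a scalar polynomial.

We write $I=I_p$ and $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. The argument $x$ is often dropped. If $S$ is symmetric of dimension $pq$ with blocks $S_{jk}$ of size $q\times q$, the pairing used in [11] is

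$$
(S,G)_p=\big(\operatorname{tr}(S_{jk}G)\big)_{j,k=1}^p .
$$

### 2.2. The main result

Let $u_{\rm opt}$ be the optimal value of

$$
\begin{array}{ll}\text{infimize} & c^Ty\\ \text{subject to} & \epsilon>0,\quad S(x)\text{ is SOS},\quad F(x,y)+(S(x),G(x))_p-\epsilon I\ \text{ is SOS in }x,\end{array}\tag{3}
$$

where the unknowns are $y$, $\epsilon$ and the polynomial matrix $S$ of dimension $pq$.

One direction needs no hypothesis. Let $(y,\epsilon,S)$ be feasible for (3). For $x\in\mathcal G$ and $v\in\mathbb R^p$ we have

$$
v^T(S(x),G(x))_p\,v=\big\langle (v\otimes I_q)^TS(x)(v\otimes I_q),\,G(x)\big\rangle\le0,
$$

since $S(x)\succcurlyeq0$ and $G(x)\preccurlyeq0$. Hence $F(x,y)\succcurlyeq\epsilon I$ on $\mathcal G$. Thus $y$ is feasible for (1), and $u_{\rm opt}\ge v_{\rm opt}$.

**Theorem 1** (Scherer and Hol [11, Theorem 1])**.** *Assume that, for some $r\in\mathbb R$ and some SOS matrix $\Psi(x)$ of dimension $q$,*

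$$
r^2-\|x\|^2+\langle\Psi(x),G(x)\rangle\quad\text{is SOS.}\tag{4}
$$

*Then $u_{\rm opt}=v_{\rm opt}$.*

We derive Theorem 1 from the following representation result.

**Theorem 2.** *Assume (4), and let $H(x)$ be a symmetric polynomial matrix of dimension $p$ which is positive definite on $\mathcal G$. Then there is an SOS matrix $\Phi(x)$ of dimension $q$ such that*

$$
H(x)+\langle\Phi(x),G(x)\rangle I\quad\text{is SOS.}\tag{5}
$$

*Remark 1.* Since $(I_p\otimes\Phi,G)_p=\langle\Phi,G\rangle I$, Theorem 2 gives [11, Corollary 1] with a multiplier of the special form $S=I_p\otimes\Phi$. For $p=1$ and diagonal $G$ it is Putinar's theorem. The set $\mathcal G$ is allowed to be empty, and the values in Theorem 1 are allowed to be infinite.

### 2.3. Relation to earlier proofs

The proof in [11] first replaces the matrix constraint by finitely many scalar ones and applies a penalty. It then homogenizes, invokes a matrix version of Pólya's theorem, and converts the resulting products of linear factors into a certificate for a ball. The proof of Klep and Schweighofer [6] uses the Eidelheit–Kakutani separation theorem, weak\* compactness and the Krein–Milman theorem to find a pure state. It identifies this state by the GNS construction and the spectral theorem. One can avoid pure states on this route, but separation and spectral theory on a Hilbert space remain. Our proof keeps a penalty step and replaces everything else by Lemmas 2 and 3.

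Several of our ingredients are known.

- The penalty in Lemma 1 is due to Kojima [7] and Kojima and Muramatsu [8], who combine it with Putinar's theorem. Its scalar form is used in [12,11].
- The identities (7) and (8) are standard for Archimedean quadratic modules; see for example [14, Lemma 3.1].
- The scalar case of Lemma 2 underlies the work of Gribling, de Klerk and Vera [2,3] on the hypercube, which is the closest to ours. They approximate a polynomial by an SOS using a kernel, and absorb the error through its Chebyshev coefficients. In normalizing the kernel they also bound the Chebyshev coefficients of a high power by its maximum norm [3, Lemma 5].
- Taking powers to remove a polynomial loss between two norms is familiar from Gelfand's spectral radius formula and from Newman's proof of Wiener's lemma [9].

What we have not seen elsewhere is the combination in Lemma 3. There we take powers of $I-P$, where $P$ is the matrix to be certified, and return to $P$ by an exact identity. No kernel and no SOS approximation then has to be constructed.

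We do not aim at good degree bounds. Sharp bounds in the scalar case are obtained in [14] by a much longer argument that starts from the Krivine–Stengle Positivstellensatz. They are also announced in [13], with formal proofs that we have not examined.

## 3. Matrix positivity on the uncertainty set

In this section we prove Theorem 2. Adding a positive constant to (4), we can assume $r>0$. After replacing $G(x)$, $H(x)$, $\Psi(x)$ by $G(rx)$, $H(rx)$, $\Psi(rx)/r^2$, we can assume $r=1$. Put $\mathcal Q=[-1,1]^m$.

Let $\mathcal M$ be the set of symmetric polynomial matrices $P$ of dimension $p$ such that $P+\langle\Phi,G\rangle I$ is SOS for some SOS matrix $\Phi$. We have to show $H\in\mathcal M$. By Section 2.1, $\mathcal M$ contains all SOS matrices and is closed under addition and under multiplication by squares of scalar polynomials, in particular by nonnegative constants. Adding $\sum_{j\ne i}x_j^2$ to (4) and multiplying by $I$ gives

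$$
(1-x_i^2)I\in\mathcal M,\qquad i=1,\dots,m.\tag{6}
$$

### 3.1. Reduction to the cube

**Lemma 1.** *If $H\succ0$ on $\mathcal G$, there is an SOS matrix $\Phi$ with $H+\langle\Phi,G\rangle I\succ0$ on $\mathcal Q$.*

*Proof.* Choose $\gamma>0$ with $I_q+\gamma G\succcurlyeq0$ on $\mathcal Q$, and consider the SOS matrices $\Phi_k=(I_q+\gamma G)^{2k}$ for $k\ge1$. If $x\in\mathcal Q$ and $G(x)$ has eigenvalues $\lambda_1,\dots,\lambda_q$, then

$$
\langle\Phi_k(x),G(x)\rangle=\sum_{j=1}^q\lambda_j(1+\gamma\lambda_j)^{2k}.
$$

Since $1+\gamma\lambda_j\ge0$, each term is nondecreasing in $k$, with limit $0$ if $\lambda_j\le0$ and limit $+\infty$ if $\lambda_j>0$. The sum hence tends to $0$ if $x\in\mathcal G$, where $H(x)\succ0$, and to $+\infty$ otherwise. Therefore the relatively open sets

$$
\{x\in\mathcal Q:\ H(x)+\langle\Phi_k(x),G(x)\rangle I\succ0\}
$$

increase with $k$ and cover $\mathcal Q$. By compactness, one of them equals $\mathcal Q$. ∎

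### 3.2. Certifying matrix positivity on the cube

For a symmetric polynomial matrix $B$ and a scalar polynomial $f$ we have

$$
I-B=\tfrac12(I-B)^2+\tfrac12(I-B^2),\tag{7}
$$

$$
I-(fB)^2=(1-f^2)I+f^2(I-B^2).\tag{8}
$$

By (7), $I-B^2\in\mathcal M$ implies $I-B\in\mathcal M$.

The Chebyshev polynomials are defined for $k\ge0$ by $T_k(\cos\theta)=\cos k\theta$ and $U_{k-1}(\cos\theta)\sin\theta=\sin k\theta$. The polynomial $T_k$ has degree $k$, and $\cos^2k\theta+\sin^2k\theta=1$ gives the polynomial identity

$$
1-T_k(t)^2=U_{k-1}(t)^2\,(1-t^2).\tag{9}
$$

For $\alpha\in\mathbb N_0^m$ put $T_\alpha(x)=T_{\alpha_1}(x_1)\cdots T_{\alpha_m}(x_m)$.

**Lemma 2.** *If $C$ is a constant symmetric matrix of dimension $p$ with $\|C\|\le1$, then $I-T_\alpha C\in\mathcal M$ for every $\alpha\in\mathbb N_0^m$.*

*Proof.* The constant matrix $I-C^2$ is positive semi-definite and so lies in $\mathcal M$. By (6) and (9), each factor $f=T_{\alpha_i}(x_i)$ satisfies $(1-f^2)I\in\mathcal M$. Starting from $B=C$ and applying (8) once for each factor, we obtain $I-(T_\alpha C)^2\in\mathcal M$. Now use (7). ∎

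**Lemma 3.** *Every symmetric polynomial matrix $P$ of dimension $p$ with $P\succ0$ on $\mathcal Q$ belongs to $\mathcal M$.*

*Proof.* After multiplying $P$ by a positive constant we have $0\prec P\preccurlyeq I$ on $\mathcal Q$. Then $A=I-P$ satisfies $\rho:=\max_{x\in\mathcal Q}\|A(x)\|<1$. Let $d$ be the degree of $P$. For $N\ge1$ expand

$$
A(x)^N=\sum_{\alpha\in\{0,\dots,dN\}^m}T_\alpha(x)\,C_\alpha ,
$$

a sum of $D=(dN+1)^m$ terms. The substitution $x_i=\cos\theta_i$ turns this into a finite cosine series. If $\nu(\alpha)$ is the number of nonzero entries of $\alpha$, orthogonality of the cosines gives

$$
C_\alpha=\frac{2^{\nu(\alpha)}}{\pi^m}\int_{[0,\pi]^m}A(\cos\theta_1,\dots,\cos\theta_m)^N\prod_{i=1}^m\cos(\alpha_i\theta_i)\,d\theta .
$$

Hence $C_\alpha$ is symmetric and $\|C_\alpha\|\le2^m\rho^N$. Since $\rho<1$, we can choose $N$ as a power of two with

$$
(dN+1)^m\,2^m\rho^N\le1 .
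$$

Then $\|DC_\alpha\|\le1$ for all $\alpha$, and Lemma 2 yields

$$
I-A^N=\frac1D\sum_\alpha\big(I-T_\alpha\,DC_\alpha\big)\in\mathcal M .
$$

Applying (7) successively with $B=A^{N/2},A^{N/4},\dots,A$, we arrive at $P=I-A\in\mathcal M$. ∎

### 3.3. Proof of Theorem 2

By Lemma 1 there is an SOS matrix $\Phi'$ such that $P=H+\langle\Phi',G\rangle I$ is positive definite on $\mathcal Q$. By Lemma 3 there is an SOS matrix $\Phi''$ such that $P+\langle\Phi'',G\rangle I$ is SOS. This is (5) with $\Phi=\Phi'+\Phi''$. ∎

## 4. Proof of Theorem 1

It remains to show $u_{\rm opt}\le v_{\rm opt}$. Let $y$ be feasible for (1). On $\mathcal G$ we have $\langle\Psi,G\rangle\le0$, so (4) implies $\|x\|^2\le r^2$ there. The closed set $\mathcal G$ is therefore compact, and there is an $\epsilon>0$ such that $H(x)=F(x,y)-\epsilon I$ is positive definite on $\mathcal G$.

Take $\Phi=R^TR$ from Theorem 2. The matrix $S=I_p\otimes\Phi=(I_p\otimes R)^T(I_p\otimes R)$ is SOS, and so is

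$$
F(x,y)+(S(x),G(x))_p-\epsilon I=H(x)+\langle\Phi(x),G(x)\rangle I .
$$

Hence $(y,\epsilon,S)$ is feasible for (3). Together with Section 2.2, this shows that (1) and (3) admit the same vectors $y$, and thus $u_{\rm opt}=v_{\rm opt}$. ∎

## 5. Consequences for LMI relaxations

Let the column $u(x)$ of length $n_u$ list all monomials of degree at most $\ell$. Infimize $c^Ty$ over $y$, $\epsilon>0$, $Z_0\succcurlyeq0$ and $Z\succcurlyeq0$, subject to the polynomial identity

$$
F(x,y)-\epsilon I+\big\langle(u(x)\otimes I_q)^TZ\,(u(x)\otimes I_q),\,G(x)\big\rangle I=(u(x)\otimes I_p)^TZ_0\,(u(x)\otimes I_p).
$$

Comparing coefficients turns this into a finite-dimensional LMI problem. Its value is an upper bound on $v_{\rm opt}$ and does not increase with $\ell$. If (4) holds, Section 4 shows that every $y$ feasible for (1) becomes feasible here once $\ell$ bounds the degrees of the factors of the two SOS matrices. The values then converge to $v_{\rm opt}$.

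The matrices $Z_0$ and $Z$ have dimensions $pn_u$ and $qn_u$, compared with $pn_u$ and $pqn_u$ in [11, Section 5]. For fixed $m$ and $\ell$, they contain $O(p^2+q^2)$ unknowns instead of $O(p^2q^2)$. Since the multiplier is more restricted, a given accuracy may require a larger $\ell$.

## 6. Conclusions

Under the constraint qualification of Scherer and Hol, exactness of the matrix SOS reformulation follows in two elementary steps. A monotone penalty extends positivity from the uncertainty set to a cube, and repeated squaring turns positivity on the cube into a certificate. Both steps work directly with matrices. The argument therefore proves Putinar's theorem along the way, and it produces a multiplier of dimension $q$ in place of $pq$.

## References

1. J. Cimprič. Noncommutative Positivstellensätze for pairs representation-vector. arXiv:1011.4927, 2010.
2. S. Gribling, E. de Klerk, and J.C. Vera. Revisiting the convergence rate of the Lasserre hierarchy for polynomial optimization over the hypercube. Preprint, 2025.
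3. S. Gribling, E. de Klerk, and J.C. Vera. Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies. arXiv:2605.31496, 2026.
4. J.W. Helton and J. Nie. Semidefinite representation of convex sets. *Math. Program.*, 122:21–64, 2010.
5. L. Huang. On the complexity of matrix Putinar's Positivstellensatz. arXiv:2406.13980, 2024.
6. I. Klep and M. Schweighofer. Pure states, positive matrix polynomials and sums of hermitian squares. *Indiana Univ. Math. J.*, 59:857–874, 2010.
7. M. Kojima. Sums of squares relaxations of polynomial semidefinite programs. Research Report B-397, Tokyo Institute of Technology, 2003.
8. M. Kojima and M. Muramatsu. An extension of sums of squares relaxations to polynomial optimization problems over symmetric cones. *Math. Program.*, 110:315–336, 2007.
9. D.J. Newman. A simple proof of Wiener's $1/f$ theorem. *Proc. Amer. Math. Soc.*, 48:264–265, 1975.
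10. M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.*, 42:969–984, 1993.
11. C.W. Scherer and C.W.J. Hol. Matrix sum-of-squares relaxations for robust semi-definite programs. *Math. Program.*, 107:189–211, 2006.
12. M. Schweighofer. Optimization of polynomials on compact semialgebraic sets. *SIAM J. Optim.*, 15:805–825, 2005.
13. A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L.F. Vargas, and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.
14. Y. Zhao and T. Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976, 2026.
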